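\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\bfx{{\mathbf x}}
\newcommand\bfy{{\mathbf y}}
\newcommand\reals{{\mathbb R}}
\renewcommand\epsilon{\varepsilon}

\begin{document}
\title[The spectral bound on codes]{A two-eigenvector proof of the
spectral bound on codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Barg--Nogin bound on codes in compact
distance-transitive spaces whose zonal kernels are polynomials in one
variable. Delsarte's method is applied to a linear factor times the square of
the sum of the top eigenvectors of two consecutive tridiagonal matrices. The
proof uses no perturbed operator, Christoffel--Darboux formula or
optimization. Under the original hypotheses it lowers the constant in the
bound from $4$ to $2$, the smallest constant valid for all such spaces. We
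write out the result for the Hamming and Johnson spaces, the sphere, and the
projective spaces.
\end{abstract}
\maketitle

\subsection*{1. Introduction.}
A code in a compact metric space $X$ is a finite set of points, and one wants
to know how large it can be when its points are kept a given distance apart.
Delsarte's method \cite{del73} turns every polynomial satisfying certain sign
conditions into an upper bound on the size $M$ of the code. The classical
choices of this polynomial are due to McEliece, Rodemich, Rumsey and Welch
(MRRW) \cite{mce77} for binary and constant-weight codes, and to Kabatiansky
and Levenshtein \cite{kab78} for the sphere and the projective spaces. They
were refined by Levenshtein \cite{lev98}. The resulting exponents for binary
and spherical codes were improved only in 2026; see \cite{bar26} for an
account.

Building on work of Bachoc \cite{bac06}, Barg and Nogin \cite{bar06} derived
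the classical bounds from one theorem about distance-transitive spaces with
orthonormal zonal polynomials $p_0,p_1,\dots$. Let $P_1$ be a positive
multiple of $p_1$, let $\lambda_k$ be the largest eigenvalue of
multiplication by $P_1$ truncated to degree $k$, and let $\tau_0$ be the
argument that corresponds to distance zero. Their theorem says that if
$P_1\le\lambda_{k-1}$ on all pairs of distinct code points, then
\begin{equation}\label{eq:bn}
  M\le\frac{4\rho_kp_k^2(\tau_0)}{P_1(\tau_0)-\lambda_k},\qquad
  \rho_k=\langle P_1p_k,p_{k+1}\rangle\,
         \frac{p_{k+1}(\tau_0)}{p_k(\tau_0)}.
\end{equation}

The usual proofs of bounds of this form pass through an auxiliary number
$\theta$ strictly between $\lambda_{k-1}$ and $\lambda_k$. In
\cite{mce77,kab78} it is located by the interlacing of zeros, and the
polynomial comes from the Christoffel--Darboux formula. In \cite{bar06} it is
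the top eigenvalue of a rank-one perturbation of the truncated operator. The
perturbed matrix is shifted so that Perron--Frobenius theory applies, and the
size of the perturbation is then optimized. The sequel \cite{bar08}
identifies the resulting eigenvector with the Christoffel--Darboux kernel.

A shorter argument squares a single unperturbed eigenvector. It comes from
the work of Friedman and Tillich \cite{fri05} and of Navon and Samorodnitsky
\cite{nav05,nav09}; see \cite[Sec.~3]{lin23} and \cite[Sec.~4]{bar26} for
recent versions. This argument is the closest to ours. It gives the classical
exponents, but its finite bound can exceed (\ref{eq:bn}) by an unbounded
factor (Remark~4).

We observe that it is enough to add the two unperturbed eigenvectors. Let
$f_{k-1}$ and $f_k$ belong to $\lambda_{k-1}$ and $\lambda_k$, scale both to
equal $1$ at $\tau_0$, and take
$$
   F=(P_1-\lambda_{k-1})(f_{k-1}+f_k)^2 .
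$$
Expanding the square proves (\ref{eq:bn}), under the same hypotheses and with
$2$ in place of $4$. There is no number $\theta$ to find and no parameter to
choose. The only spectral fact needed is that the maximizers of a Rayleigh
quotient are the top eigenvectors. We have not seen this polynomial used
before. Linial and Loyfer \cite{lin23} also square a sum of two terms, but
their terms are Krawtchouk polynomials and their other factor has growing
degree. The contribution here is the proof: the constant $2$ can also be
extracted from Levenshtein's bound (Remark~2).

\subsection*{2. A bound on the code size}
We work under the assumptions of \cite{bar06}. Thus $X$ is a compact
distance-transitive space with metric $d$ and set of distances $D$. Its zonal
kernels have the form $p_i(\tau(d(\bfx,\bfy)))$, where $\tau$ is a monotone
function and $p_i$ is a polynomial of degree $i$, $0\le i<|D|$. The $p_i$ are
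orthonormal for $\langle f,g\rangle=\int fg\,d\mu$, where $\mu$ is a
probability measure on $\tau(D)$, and $p_0=1$. The two standing properties of
these polynomials are the Delsarte inequalities
\begin{equation}\label{eq:D}
  \sum_{\bfx,\bfy\in C}p_i(\tau(d(\bfx,\bfy)))\ge0
  \qquad\text{for every finite }C\subset X
\end{equation}
and the product rule
\begin{equation}\label{eq:prod}
  p_ip_j=\sum_l q_{i,j}^l\,p_l\ \text{ on }\tau(D),\qquad q_{i,j}^l\ge0 .
\end{equation}
Put $\tau_0=\tau(0)$. Then $p_i(\tau_0)>0$ for all $i$. Indeed, (\ref{eq:D})
for sets of one or two points gives $p_i(\tau_0)\ge-p_i(x)$ on $\tau(D)$, and
for $i\ge1$ the function $p_i$ takes a negative value, having mean $0$ and
norm $1$.

Call a polynomial {\em positive definite} if on $\tau(D)$ it is a linear
combination of the $p_i$ with nonnegative coefficients. Sums of such
polynomials are positive definite, and by (\ref{eq:prod}) so are products.
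For a code $C$, let $\Delta(C)$ be the set of numbers $\tau(d(\bfx,\bfy))$
with $\bfx\ne\bfy$ in $C$. We recall the linear programming bound and its
proof.

\begin{theorem}[\cite{del73,kab78}]\label{thm:lp}
Let $C$ be a code of size $M$. If $F$ is positive definite,
$F_0=\langle F,1\rangle>0$, and $F\le0$ on $\Delta(C)$, then
$M\le F(\tau_0)/F_0$.
\end{theorem}
\begin{proof}
By (\ref{eq:D}) and the sign condition,
$F_0M^2\le\sum_{\bfx,\bfy\in C}F(\tau(d(\bfx,\bfy)))\le MF(\tau_0)$.
\end{proof}

Fix $P_1=\epsilon p_1$ with $\epsilon>0$, and write $V_k$ for the polynomials
of degree at most $k$. The matrix
$$
   S_k=\big(\langle P_1p_i,p_j\rangle\big)_{0\le i,j\le k}
$$
is symmetric and tridiagonal. Its entries
$a_i=\langle P_1p_i,p_{i+1}\rangle$ and $b_i=\langle P_1p_i,p_i\rangle$ are
nonnegative by (\ref{eq:prod}). Its largest eigenvalue is
\begin{equation}\label{eq:ray}
  \lambda_k=\lambda_{\max}(S_k)
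   =\max\{\langle P_1f,f\rangle:\ f\in V_k,\ \|f\|=1\},
\end{equation}
and so $\lambda_{k-1}\le\lambda_k$. The next lemma is the familiar
eigenvector equation, written in terms of polynomials.

\begin{lemma}\label{lemma:ev}
For $0\le j<|D|-1$ there is a positive definite $f_j\in V_j$ with
$f_j(\tau_0)=1$ and
$$
  (P_1-\lambda_j)f_j=c_jp_{j+1},\qquad\text{where}\quad
  c_j=a_j\langle f_j,p_j\rangle
     =\frac{P_1(\tau_0)-\lambda_j}{p_{j+1}(\tau_0)}>0 .
$$
\end{lemma}
\begin{proof}
Take a maximizer $\sum_{i\le j}y_ip_i$ in (\ref{eq:ray}) for $\lambda_j$.
Since $S_j$ has nonnegative entries, $\sum_{i\le j}|y_i|p_i$ is also a
maximizer, hence an eigenvector. Divide it by its positive value at $\tau_0$
to get $f_j$. The eigenvector equation says that
$(P_1-\lambda_j)f_j\in V_{j+1}$ is orthogonal to $V_j$. This polynomial is
nonzero, so it equals $c_jp_{j+1}$ with $c_j\ne0$. Pairing with $p_{j+1}$
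gives $c_j=a_j\langle f_j,p_j\rangle\ge0$, and evaluating at $\tau_0$ gives
the other expression.
\end{proof}

We can now prove the main theorem of \cite{bar06} (Theorem~2 of the arXiv
version) with half the constant. The range of $k$ below is the one in which
$S_{k-1}$ and $p_{k+1}$ are defined.

\begin{theorem}\label{thm:main}
Let $1\le k<|D|-1$ and $\rho_k=a_kp_{k+1}(\tau_0)/p_k(\tau_0)$. If
$C\subset X$ is a code of size $M$ and $P_1(x)\le\lambda_{k-1}$ for all
$x\in\Delta(C)$, then
$$
    M\le\frac{2\rho_kp_k^2(\tau_0)}{P_1(\tau_0)-\lambda_k}.
$$
\end{theorem}
\begin{proof}
The polynomial $F=(P_1-\lambda_{k-1})(f_{k-1}+f_k)^2$ is nonpositive on
$\Delta(C)$. By Lemma~\ref{lemma:ev}, $F(\tau_0)=4c_{k-1}p_k(\tau_0)$ and
\begin{equation}\label{eq:F}
  F=2c_{k-1}p_kf_k+c_{k-1}p_kf_{k-1}+c_kp_{k+1}f_k
       +(\lambda_k-\lambda_{k-1})f_k^2 .
\end{equation}
All four terms are positive definite. Hence so is $F$, and the first term
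alone gives
$F_0\ge2c_{k-1}\langle p_k,f_k\rangle=2c_{k-1}c_k/a_k>0$.
By Theorem~\ref{thm:lp},
\[
  M\le\frac{2a_kp_k(\tau_0)}{c_k}
   =\frac{2a_kp_k(\tau_0)p_{k+1}(\tau_0)}{P_1(\tau_0)-\lambda_k}.\qedhere
\]
\end{proof}

This completes the proof of (\ref{eq:bn}). The rest of the paper contains
comparisons and applications.

\medskip
{\em Remark 1.} The lower bound on $F_0$ comes entirely from the cross term
of the square. The polynomial $(P_1-\lambda_{k-1})f_{k-1}^2$ by itself has
mean zero and gives no bound. The polynomial $(P_1-\lambda_{k-1})f_k^2$ is
the one-eigenvector choice mentioned in the introduction, and it gives
\begin{equation}\label{eq:one}
  M\le\frac{P_1(\tau_0)-\lambda_{k-1}}
           {(\lambda_k-\lambda_{k-1})\,\|f_k\|^2}.
\end{equation}
The proof of Theorem~\ref{thm:main} does not have to estimate either the gap
$\lambda_k-\lambda_{k-1}$ or the norm of an eigenvector.

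\medskip
{\em Remark 2.} Theorem~\ref{thm:main} is not a numerical advance on
\cite{lev98}. Put $K=\sum_{i\le k}p_i^2(\tau_0)$. At the threshold
$P_1=\lambda_{k-1}$, where $p_k$ vanishes, the Christoffel--Darboux formula
reduces Levenshtein's expression of degree $2k+1$ to
$K+\rho_kp_k^2(\tau_0)/(P_1(\tau_0)-\lambda_{k-1})$. Testing (\ref{eq:ray})
on a multiple of $\sum_{i\le k}p_i(\tau_0)p_i$ gives
$K\le\rho_kp_k^2(\tau_0)/(P_1(\tau_0)-\lambda_k)$. So each of the two
summands is at most half of our bound.

\medskip
From now on $\epsilon$ is chosen so that $P_1(\tau_0)=1$. To pass to the
limit we use the eigenvalue estimate of \cite{bar06}, whose short proof we
include.

\begin{lemma}\label{lemma:lim}
Consider a sequence of spaces indexed by $n\to\infty$. Fix $\kappa>0$ and let
$k=\lfloor\kappa n\rfloor<|D|-1$. Suppose that $a_i=A(i/n)+o(1)$ and
$b_i=B(i/n)+o(1)$ uniformly in $i\le k$, where $A,B$ are continuous and
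$\Lambda=2A+B$ is nondecreasing on $[0,\kappa]$. If $s$ is fixed and
$s<\Lambda(\kappa)<1$, then codes with $P_1\le s$ on $\Delta(C)$ have size
$M=O(p_k^2(\tau_0))$.
\end{lemma}
\begin{proof}
Put $a_{-1}=0$. The inequality $2y_iy_{i+1}\le y_i^2+y_{i+1}^2$ in
(\ref{eq:ray}) gives
$$
  \lambda_k\le\max_{i\le k}(a_{i-1}+b_i+a_i)\le\Lambda(\kappa)+o(1).
$$
The test polynomial $\ell^{-1/2}(p_{k-\ell}+\dots+p_{k-1})$ with
$\ell=\lfloor\sqrt n\rfloor$ gives $\lambda_{k-1}\ge\Lambda(\kappa)-o(1)$.
Hence Theorem~\ref{thm:main} applies for large $n$, and its denominator stays
away from zero. Finally, evaluating
$P_1p_k=a_kp_{k+1}+b_kp_k+a_{k-1}p_{k-1}$ at $\tau_0$ shows that
$\rho_k\le1$.
\end{proof}

\subsection*{3. Examples}
We go through the four families treated in \cite{bar06}. The values of $a_i$,
$b_i$ and $p_k(\tau_0)$ are the classical ones for the Krawtchouk, Hahn,
Gegenbauer and Jacobi polynomials \cite{del73,sze75}. They are listed in
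\cite[Sec.~3]{bar06} and rescaled here to $P_1(\tau_0)=1$. Logarithms are to
base $2$, and
$$
 h(u)=-u\log u-(1-u)\log(1-u),\qquad g(u)=(1+u)\log(1+u)-u\log u .
$$

\subsubsection*{\bf 3.1. \em Binary codes}
For $X=\{0,1\}^n$ the variable $x$ is the Hamming distance, $\tau_0=0$, and
$$
  P_1=1-\frac{2x}n,\quad a_i=\frac{\sqrt{(i+1)(n-i)}}n,\quad b_i=0,\quad
  p_k^2(0)=\binom nk .
$$
Here $\rho_k=(n-k)/n$. A code with minimum distance $d$ therefore satisfies
$$
   M\le\frac2{1-\lambda_k}\binom{n-1}k
$$
whenever $1\le k<n$ and $\lambda_{k-1}\ge1-2d/n$.

Let $d\ge\delta n$ with $0<\delta<1/2$. Since $\Lambda(u)=2\sqrt{u(1-u)}$,
Lemma~\ref{lemma:lim} applies for
$1/2-\sqrt{\delta(1-\delta)}<\kappa<1/2$. Using Stirling's formula and
letting $\kappa$ decrease, we get the first MRRW bound \cite{mce77}:
$$
  \limsup_{n\to\infty}\frac1n\log M\le
  h\Big(\frac12-\sqrt{\delta(1-\delta)}\Big).
$$

\subsubsection*{\bf 3.2. \em Constant-weight codes}
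Let $X$ consist of the binary words of length $n$ and weight $w\le n/2$, and
let $x$ be half the Hamming distance. Then $\tau_0=0$ and
\begin{gather*}
  P_1=1-\frac{nx}{w(n-w)},\qquad p_k^2(0)=\frac{n-2k+1}{n-k+1}\binom nk,\\
  a_i=\frac{n(w-i)(n-w-i)}{w(n-w)(n-2i)}
        \sqrt{\frac{(i+1)(n-i+1)}{(n-2i+1)(n-2i-1)}},\\
  b_i=\frac{(n-2w)^2\,i(n-i+1)}{w(n-w)(n-2i)(n-2i+2)} .
\end{gather*}
For a code with minimum Hamming distance $2d$, Theorem~\ref{thm:main} reads
$$
   M\le\frac{2n(w-k)(n-w-k)}{(1-\lambda_k)\,w(n-w)(n-2k)}\binom nk
$$
whenever $1\le k<w$ and $\lambda_{k-1}\ge P_1(d)$.

If $w/n\to\omega\in(0,1/2]$, then for $0\le u<\omega$
$$
  \Lambda(u)=1-\frac{\varphi(u)}{\omega(1-\omega)},\qquad
  \varphi(u)=\frac{(\omega-u)(1-\omega-u)}{1+2\sqrt{u(1-u)}} .
$$
The function $\varphi$ decreases from $\omega(1-\omega)$ to $0$ on
$[0,\omega]$. Let $d\ge\delta n$ with $0<\delta<\omega(1-\omega)$, and define
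$\kappa_0\in(0,\omega)$ by $\varphi(\kappa_0)=\delta$.
Lemma~\ref{lemma:lim} applies for $\kappa_0<\kappa<\omega$ and yields the
constant-weight bound of \cite{mce77},
$$
  \limsup_{n\to\infty}\frac1n\log M\le h(\kappa_0).
$$

\subsubsection*{\bf 3.3. \em Spherical codes}
On the unit sphere in $\reals^n$, $n\ge3$, let $x$ be the inner product. Then
$\tau_0=1$, $P_1=x$, $b_i=0$, and
$$
  a_i=\sqrt{\frac{(i+1)(n+i-2)}{(n+2i)(n+2i-2)}},\qquad
  p_k^2(1)=\frac{n+2k-2}{n-2}\binom{n+k-3}k .
$$
If distinct code points have inner product at most $t$, then
\begin{equation}\label{eq:sph}
   M\le\frac2{1-\lambda_k}\binom{n+k-2}k
\end{equation}
whenever $k\ge1$ and $\lambda_{k-1}\ge t$.

Fix $0<t<1$. The function $\Lambda(u)=2\sqrt{u(1+u)}/(1+2u)$ is increasing
and less than $1$. It exceeds $t$ exactly when $u$ exceeds
$$
  \kappa_t=\frac12\Big(\frac1{\sqrt{1-t^2}}-1\Big).
$$
Lemma~\ref{lemma:lim} gives the bound
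$\limsup_{n\to\infty}\frac1n\log M\le g(\kappa_t)$ of \cite{kab78}.

\medskip
{\em Remark 3.} No absolute constant smaller than $2$ is possible in
Theorem~\ref{thm:main}. For $k=1$ we have $\lambda_0=0$ and
$\lambda_1=1/\sqrt n$, so for $t=0$ the right-hand side of (\ref{eq:sph})
equals $2(n+\sqrt n)$. The vectors of an orthonormal basis and their
negatives form such a code with $M=2n$, and the ratio of the two numbers
tends to $1$.

\medskip
{\em Remark 4.} In the same example $f_1=(1+\sqrt n\,x)/(1+\sqrt n)$ and
$\|f_1\|^2=2/(1+\sqrt n)^2$. The one-eigenvector bound (\ref{eq:one}) is then
$\sqrt n(1+\sqrt n)^2/2$, of order $n^{3/2}$, while (\ref{eq:bn}) is of order
$n$.

\subsubsection*{\bf 3.4. \em Codes in projective spaces}
Let $X$ be the space of lines in $\reals^n$, ${\mathbb C}^n$ or
${\mathbb H}^n$, $n\ge3$, and put $\sigma=1/2$, $1$ or $2$ accordingly.
Represent lines by unit vectors, take $x=|(\bfx,\bfy)|^2$, and write
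$m=\sigma n$. Then $\tau_0=1$, $P_1=(nx-1)/(n-1)$, and
\begin{gather*}
  a_i=\frac n{(n-1)(2i+m)}
   \sqrt{\frac{(i+1)(i+\sigma)(i+m-\sigma)(i+m-1)}{(2i+m-1)(2i+m+1)}},\\
  b_i=\frac{2(n-2)\,i(i+m-1)}{(n-1)(2i+m-2)(2i+m)}\quad(i\ge1),\qquad b_0=0,\\
  p_k^2(1)=\frac{2k+m-1}{m-1}\cdot
     \frac{\binom{k+m-\sigma-1}k\binom{k+m-2}k}{\binom{k+\sigma-1}k}.
\end{gather*}
A code with $|(\bfx,\bfy)|\le t$ for distinct lines satisfies
$$
  M\le\frac{2n(k+m-\sigma)}{(1-\lambda_k)(n-1)(2k+m)}\cdot
   \frac{\binom{k+m-\sigma-1}k\binom{k+m-1}k}{\binom{k+\sigma-1}k}
$$
whenever $k\ge1$ and $\lambda_{k-1}\ge P_1(t^2)$.

Fix $0<t<1$ and note that $P_1(t^2)\le t^2$. Now
$\Lambda(u)=4u(\sigma+u)/(\sigma+2u)^2$, which is increasing, is less than
$1$, and exceeds $t^2$ exactly when $u>\sigma\kappa_t$. By
Lemma~\ref{lemma:lim} and Stirling's formula,
$$
  \limsup_{n\to\infty}\frac1n\log M\le2\sigma\,g(\kappa_t),
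$$
which is the bound of \cite{kab78} for these spaces.

\end{document}
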